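\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ht}{\mathcal{H}_0^{ttt}}
\newcommand{\He}{\mathcal{H}_0^{ew}}
\newcommand{\Hn}{\mathcal{H}_0^{NBUE}}
\newcommand{\hD}{\widehat{\Delta}}

\begin{document}
\begin{frontmatter}
\title{Smirnov's law is least favourable for the total time on test order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given independent samples from two distributions on the non-negative half-line, consider the Kolmogorov distance from the two empirical distributions to the set of pairs that satisfy the total time on test order. We prove that its worst-case null distribution is that of Smirnov's one-sided two-sample statistic. This holds in finite samples when the sample sizes are equal, and in the limit otherwise. We obtain explicit and consistent tests that control the size without any assumption on the distributions, and their validity extends to unequal sample sizes and to right censoring. For the NBUE (New Better than Used in Expectation) family, we show that the exponential distribution is least favourable asymptotically, uniformly over the family, but not at any finite sample size. The excess wealth order admits no nontrivial test unless the distributions are restricted.
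\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
The hypothesis that one random variable is stochastically larger than another can be tested with the tables of \cite{smirnov}, whatever the two distributions are. For weaker stochastic orders \citep{shaked}, the usual statistics have null distributions that depend on the unknown populations, and critical values are obtained by resampling. In this paper we show that, for the \textit{total time on test} (TTT) order, the same tables remain valid and sharp once the statistic is suitably chosen.

Let $H$ be a cumulative distribution function (CDF) on $[0,\infty)$. Write $\bar H=1-H$, let $H^{-1}$ be the left-continuous quantile function, and let $\mu_H\le\infty$ be the mean. We use the transforms
$$A_H(x)=\int_0^x\bar H(t)\,dt,\qquad T_H(p)=A_H(H^{-1}(p)),\qquad W_H(p)=\int_{H^{-1}(p)}^\infty\bar H(t)\,dt .$$
Throughout, $X$ and $Y$ are non-negative random variables with CDFs $F$ and $G$.

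\begin{definition}\
\begin{enumerate}
\item $X\geq_{ttt}Y$ (TTT order) if $T_F\geq T_G$ on $(0,1)$.
\item $X\geq_{ew}Y$ (excess wealth order) if the means are finite and $W_F\geq W_G$ on $(0,1)$.
\item $X$ is \textit{new better than used in expectation} (NBUE) if $0<\mu_F<\infty$ and $\E(X-t)_+\le\mu_F\bar F(t)$ for all $t\ge0$.
\end{enumerate}
\end{definition}
We denote the three corresponding null hypotheses by $\Ht$, $\He$ and $\Hn$. The last one says that $X$ dominates, in the TTT order, the exponential variable with the same mean.

Earlier tests treat these properties as alternatives to equality in distribution or to exponentiality \citep{hollander,koul,belzunce2001,belzunce2005}. \cite{ll} posed the problem of testing them as null hypotheses. They identified the main obstacle, which is that the law of the statistic varies over a very large null set, and they proposed bootstrap tests. Their justification is asymptotic and concerns one pair of distributions at a time. It requires smooth positive densities and more than two moments. We show below that their test of $\Ht$ has size one at every sample size, even within that class.

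Finite-sample tests have recently been obtained for hypotheses defined by a coupling \citep{bugni} and for integral stochastic orders \citep{arnold}. Such hypotheses are closed under mixtures, whereas $\Ht$ is not. For example, $X=1$ dominates a variable $Y$ that is uniform on $\{0,2\}$, but the order is lost if both laws are mixed, with equal weights, with the point mass at $2$. The same $X$ and $Y$ show that $F$ and $G$ may cross under $\Ht$. Hence Smirnov's own statistic cannot be used, and neither can the monotone coupling that justifies it for the usual order.

Our statistic $\hD$ is the Kolmogorov distance from the empirical CDFs to the null set, and it has a closed form. The main result states that, for two samples of size $n$ and every pair in $\Ht$,
$$P(\hD\ge k/n)\le\binom{2n}{n-k}\Big/\binom{2n}{n},\qquad k=1,\dots,n,$$
and that the bound is sharp. The right-hand side is the formula of \cite{gk} for Smirnov's statistic. The proof runs the two life tests at different speeds, so that they accumulate the same expected time on test. The speeds are unknown, but they cancel when the resulting inequality is integrated.

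The clock $A_F$ comes from the observed total time on test $A_F(X)$, which characterises the order for continuous distributions \citep{kochar,lishaked}. The other ingredient is a standard exponential martingale for counting processes \citep{abgk}. Our contribution is to combine the two, so that the order is tested at no cost in level.

Section~\ref{construction} defines the statistics. Section~\ref{size} determines their size and their power, and also covers censored data and second-order stochastic dominance. Section~\ref{nbue} settles whether the exponential distribution is least favourable for the NBUE statistics of \cite{ll}. Section~\ref{ew} deals with the excess wealth order. The proofs are collected in the Appendix.

\section{Construction of the tests}\label{construction}
Let $f,g:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous. We call $(x,y)$ a \textit{violation} of $(f,g)$ if
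$$f(x)<g(y)\qquad\text{and}\qquad\int_0^xf<\int_0^yg .$$
A violation of $(\bar F,\bar G)$ means that the first population has suffered more failures than the second while accumulating less time on test. We measure the largest violation by
$$\Delta(F,G)=\sup_{x\ge0,\,y>0}\left(\min\left\{F(x)-G(y),\ \frac{A_G(y)-A_F(x)}{y}\right\}\right)_+ .$$
For $\epsilon\geq0$, it follows from the definition that
\begin{equation}\label{eq:viol}
\Delta(F,G)>\epsilon\iff(\bar F,(\bar G-\epsilon)_+)\text{ has a violation}.
\end{equation}

\begin{proposition}\label{distance}
$\Ht$ holds if and only if $\Delta(F,G)=0$. More generally,
$$\Delta(F,G)=\min\left\{\|F-F'\|_\infty+\|G-G'\|_\infty:(F',G')\text{ satisfies }\Ht\right\}.$$
The minimum is unchanged if the uniform norm is replaced by the total variation distance.
\end{proposition}

Thus $\Delta$ is the smallest total fraction of the two populations that must be altered for the order to hold. For the usual stochastic order, the corresponding quantity is $\sup(F-G)$; compare \cite{alvarez}.

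\subsection{Estimation}\label{estimation}
Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples from $F$ and $G$, with empirical CDFs $F_n$ and $G_m$, and let $N=nm/(n+m)$. Ties and infinite means are allowed. Our first statistic is $\hD=\Delta(F_n,G_m)$. A violation of two step functions persists if $x$ is moved to the left end of its step and $y$ towards the right end of its step. Therefore, in terms of the order statistics,
$$\hD=\max_{i,j:\,Y_{(j)}>0}\left(\min\left\{\frac in-\frac{j-1}m,\ \frac{T_{G_m}(j/m)-T_{F_n}(i/n)}{Y_{(j)}}\right\}\right)_+,$$
where $nT_{F_n}(i/n)=\sum_{l\le i}X_{(l)}+(n-i)X_{(i)}$ and an empty maximum is $0$.

Our second statistic also applies to right-censored samples. The censoring times must be independent of the lifetimes. They are otherwise arbitrary, and their laws may differ between the groups. In the first sample, let $R_i$ be the number of items at risk at the $i$-th observed failure. Tied failures are counted one at a time, and before any censoring at the same instant. Let $R(x)$ be the number of items still under observation after time $x$. For an integer $k\ge1$, define
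$$\bar F^+(x)=\prod\left(1+\frac k{R_i}\right)^{-1/k},\qquad \bar F^-(x)=\prod\left(1-\frac k{R_i}\right)^{1/k},$$
where the products run over the failures in $[0,x]$, and where we set $\bar F^-(x)=0$ if $R(x)<k$. Define $\bar G^\pm$ in the same way. For $k=1$, the second product is the Kaplan--Meier estimator. Now let
$$p_k=\inf_{x\ge0,\,y>0,\,\bar G^-(y)>0}\ \max\left\{\frac{\bar F^+(x)}{\bar G^-(y)},\ \frac{\int_0^x\bar F^+}{\int_0^y\bar G^-}\right\}^k,$$
with $p_k=1$ if no such $y$ exists. As with $\hD$, only finitely many pairs $(x,y)$ need to be examined.

The data are uncensored unless stated otherwise. In that case, with $a=n\bar F_n(x)$ and $b=m\bar G_m(y)$, we have for $k\le m$
\begin{equation}\label{eq:binom}
\bar F^+(x)^k=\prod_{j=1}^k\frac{a+j}{n+j},\qquad \bar G^-(y)^k=\prod_{j=0}^{k-1}\frac{b-j}{m-j}.
\end{equation}
Bounding each factor gives
\begin{equation}\label{eq:close}
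\bar F_n\le\bar F^+\le\bar F_n+k/n,\qquad \bar G_m-k/m\le\bar G^-\le\bar G_m .
\end{equation}

\section{Size and consistency}\label{size}
\subsection{Null distribution of the test statistic}
Let $D^+=\sup(F_n-G_m)$ be Smirnov's statistic, computed from two samples with a common continuous distribution. It is classical \citep{smirnov,gk} that $P(\sqrt N D^+>\lambda)\to e^{-2\lambda^2}$ as $N\to\infty$, and that for $n=m$
$$P(D^+\ge k/n)=\alpha_{n,k}:=\binom{2n}{n-k}\Big/\binom{2n}n=\prod_{j=1}^k\frac{n-k+j}{n+j},\qquad k=1,\dots,n.$$
Below, suprema over $\Ht$ range over all pairs of distributions on $[0,\infty)$ that satisfy the order.

\begin{theorem}\label{main}\
\begin{enumerate}
\item If $n=m$, then for $k=1,\dots,n$ and every $\gamma>0$,
$$\sup_{\Ht}P(\hD\ge k/n)\ \le\ \alpha_{n,k}\ \le\ \sup_{\Ht}P(\hD>k/n-\gamma).$$
\item For every $\lambda>0$, $\sup_{\Ht}P(\sqrt N\,\hD>\lambda)\to e^{-2\lambda^2}$ as $N\to\infty$, with no condition on $n/m$.
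\end{enumerate}
The lower bounds are approached when $F=G$ is a Weibull distribution whose shape parameter tends to $0$.
\end{theorem}

For equal sample sizes, one may therefore compute $\hD$ and look it up in Smirnov's table. At the $5\%$ level the threshold is about $1.73/\sqrt n$. A separate Kolmogorov band for each sample, combined by Bonferroni's inequality, would give $2.72/\sqrt n$.

The theorem rests on two lemmas. The first is deterministic. Under $\Ht$ we have $\mu_F\ge\mu_G$, by letting $p\to1$. So, for $0\le\tau<\mu_G$, there are unique $x_\tau$ and $y_\tau$ such that
\begin{equation}\label{eq:clock}
A_F(x_\tau)=A_G(y_\tau)=\tau .
\end{equation}
Both are continuous and increasing in $\tau$, and $\bar F(x_\tau)$ and $\bar G(y_\tau)$ are positive.

\begin{lemma}\label{clock}
Under $\Ht$, we have $\bar F(x_\tau)\ge\bar G(y_\tau)$ for all $\tau<\mu_G$. Suppose also that $g$ vanishes wherever $\bar G$ does, and that
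$$g(y_\tau)/\bar G(y_\tau)\le f(x_\tau)/\bar F(x_\tau)\qquad\text{for all }\tau<\mu_G.$$
Then $(f,g)$ has no violation.
\end{lemma}

The hypothesis of Lemma~\ref{clock} involves the unknown path \eqref{eq:clock}, but its conclusion does not. The second lemma supplies that hypothesis along any fixed path.

\begin{lemma}\label{martingale}
Let $F$ and $G$ be arbitrary, and allow censoring. Let $\tau\mapsto(x_\tau,y_\tau)$, $0\le\tau<\tau^*$, be any deterministic, continuous and nondecreasing path on which $\bar F(x_\tau)\bar G(y_\tau)>0$. Then, for $\alpha\in(0,1)$ and $k\le m$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
\alpha^{1/k}\,\frac{\bar G^-(y_\tau)}{\bar G(y_\tau)}<\frac{\bar F^+(x_\tau)}{\bar F(x_\tau)}\qquad\text{for all }\tau<\tau^*.
\end{equation}
\end{lemma}

\subsection{Finite-sample decision rule}
For arbitrary sample sizes, we fix $k\le m$ in advance and reject $\Ht$ if $p_k\le\alpha$. The recommended choice is $k_\alpha=\lceil\sqrt{2N\log(1/\alpha)}\,\rceil$.

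\begin{theorem}\label{pvalue}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item Under $\Ht$, $P(p_k\le\alpha)\le\alpha$ for all $n$, $m$ and $k\le m$, with or without censoring.
\item If $n=m$, then $\sup_{\Ht}P(p_k\le\alpha_{n,k})=\alpha_{n,k}$.
\item As $N\to\infty$, $\sup_{\Ht}P(p_{k_\alpha}\le\alpha)\to\alpha$.
\end{enumerate}
\end{theorem}

If the two samples are dependent, as with matched pairs, the proof gives the weaker bound $P(p_k\le\alpha)\le2\sqrt\alpha$. The method also applies to second-order stochastic dominance, which is the larger null hypothesis $A_F\ge A_G$.

\begin{corollary}\label{ssd}
Parts 1 and 3 of Theorem~\ref{pvalue} hold for the null hypothesis $A_F\ge A_G$ if $p_k$ is replaced by $\inf_{y>0}\big(\int_0^y\bar F^+\big/\int_0^y\bar G^-\big)^k$.
\end{corollary}

For comparison, let $\Psi_r(z)=\|z_+\|_r$ for a function $z$ on $[0,1]$ and $1\le r\le\infty$. Let $\widehat\delta=T_{G_m}-T_{F_n}$, where each empirical transform is interpolated linearly between its grid points. The test of \cite{ll} rejects $\Ht$ when the bootstrap frequency of the event $\Psi_r(\widehat\delta^*-\widehat\delta)>\Psi_r(\widehat\delta)$ is below $\alpha$.

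\begin{proposition}\label{bootstrap}
For all $n$, $m$, $r$ and $\alpha\in(0,1)$, the supremum over $\Ht$ of the rejection probability of the bootstrap test equals $1$. This remains true if $F$ and $G$ must have smooth positive densities on $(0,\infty)$ and moments of all orders.
\end{proposition}

This does not contradict a limit statement for a fixed pair $(F,G)$. It shows that no sample size makes such a limit reliable over the whole null.

\subsection{Power}
\begin{proposition}\label{power}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item For all $F$ and $G$, we have $|\hD-\Delta(F,G)|\le\sqrt{\log(4/\beta)/N}$ with probability at least $1-\beta$. If $k_\alpha\le m$ and
$$\Delta(F,G)>3\sqrt{\frac{\log(1/\alpha)}{2N}}+\sqrt{\frac{\log(4/\beta)}N}+\frac1N,$$
then $P(p_{k_\alpha}\le\alpha)\ge1-\beta$. In particular, the tests based on $\hD$ and on $p_{k_\alpha}$ are consistent against every alternative.
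\item For $0<d<1/2$, there is a pair with $\Delta(F,G)=d$ at which every level-$\alpha$ test of $\Ht$ has power at most $\alpha+d\sqrt{2N}$.
\end{enumerate}
\end{proposition}

Both tests thus attain the optimal separation rate $N^{-1/2}$ in total variation. Their sharpness is a worst-case property. They can be conservative at a given null pair, and we do not claim that they are more powerful than the bootstrap at a given smooth alternative.

\section{Goodness-of-fit tests for the NBUE family}\label{nbue}
For $\Hn$, \cite{ll} use the statistic $V_n=\Psi_r(\mathrm{id}-T_{F_n}/\overline X_n)$, where $\mathrm{id}$ is the identity on $[0,1]$. They remark that critical values require either the bootstrap or a least favourable distribution. They also point to an earlier proposal of the second kind, which we have not been able to consult, and we do not claim the idea of such a calibration.

The natural candidate is the exponential distribution. It is least favourable among distributions whose hazard rate is increasing on average, because the scaled TTT plot is stochastically monotone in the star order \citep{barlowcampo}. That argument does not reach the larger NBUE family.

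Let $V_n^0$ and $\overline E_n$ be the statistic and the sample mean of a unit exponential sample, and let $c_{n,\alpha}$ be the $(1-\alpha)$ quantile of $V^0_n$.

\begin{theorem}\label{thmnbue}
Let $1\le r\le\infty$ and $0<\alpha<1/2$.
\begin{enumerate}
\item For all $n$ and $c\geq0$, $\sup_{\Hn}P(V_n\ge c)\le\inf_{t>0}\E\big(1+t\,\overline E_n(V_n^0-c)\big)_+$.
\item $\lim_{n\to\infty}\sup_{\Hn}P(V_n>c_{n,\alpha})=\alpha$.
\item For every $n\ge2$, $\sup_{\Hn}P(V_n>c_{n,\alpha})>\alpha$.
\end{enumerate}
\end{theorem}

Part 1 gives finite-sample critical values that can be tabulated once and for all. By part 2, the exponential quantiles are asymptotically valid uniformly over the family, including its discrete members. For $r=\infty$, the limit of $\sqrt n\,c_{n,\alpha}$ is again Smirnov's value $\sqrt{\log(1/\alpha)/2}$. By part 3, the passage to the limit cannot be avoided.

\section{Tests for the excess wealth order}\label{ew}
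The identity $W_H=\mu_H-T_H$ suggests that the two orders are equally easy to test. This is not so, because $W_H$ depends on the far right tail. The first part of the next result adapts the argument of \cite{bahadur}. In the second part, all survival functions and their estimators equal $1$ on the negative half-line.

\begin{proposition}\label{propew}\
\begin{enumerate}
\item Every level-$\alpha$ test of $\He$ has power at most $\alpha$ at every pair with finite means.
\item Suppose that $F$ and $G$ are supported in a known interval $[0,\omega]$. Let $k\le\min(n,m)$ and $\kappa=(\alpha/2)^{1/k}$. Reject $\He$ if there are real $x,y\le\omega$ such that
$$\bar G^+(y)<\kappa\bar F^-(x)\qquad\text{and}\qquad\int_x^\omega\bar F^+<\kappa\int_y^\omega\bar G^- .$$
This test has level $\alpha$. It is consistent against every alternative supported in $[0,\omega]$, provided that $k\to\infty$ and $k/N\to0$.
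\end{enumerate}
\end{proposition}

\section*{Appendix: Proofs}
Throughout, we write $X_i=F^{-1}(1-e^{-E_i})$ and $Y_j=G^{-1}(1-e^{-E'_j})$, where $E$, $E_i$ and $E_j'$ are independent unit exponential variables. With $\Lambda_F=-\log\bar F$, we have $X_i\le x$ if and only if $E_i\le\Lambda_F(x)$, and likewise for $Y_j$.

\begin{proof}[Proof of Proposition~\ref{distance}]
Let $(x,y)$ be a violation of $(\bar F,\bar G)$, and take $p\in(G(y),F(x))$. Then $F^{-1}(p)\le x$ and $G^{-1}(p)>y$, so $T_F(p)\le A_F(x)<A_G(y)\le T_G(p)$. Conversely, if $T_F(p)<T_G(p)$, then $x=F^{-1}(p)$ and any $y$ slightly below $G^{-1}(p)$ form a violation. By \eqref{eq:viol}, this proves the first claim.

Next, a pair $(f,g)$ that has a violation has one with $x\le y$. Indeed, if $x>y$, then $z\mapsto\int_0^z(g-f)$ is positive at $y$. Let $z_0$ be its last zero in $[0,y]$. The function is positive on $(z_0,y]$, and $g(z)>f(z)$ at some point $z$ of this interval. Then $(z,z)$ is a violation.

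It follows that, for $\epsilon_1,\epsilon_2\ge0$,
\begin{equation}\label{eq:shift}
\Delta(F,G)>\epsilon_1+\epsilon_2,\quad f\le\bar F+\epsilon_1,\quad g\ge\bar G-\epsilon_2\quad\Longrightarrow\quad(f,g)\text{ has a violation}.
\end{equation}
To see this, take a violation of $(\bar F,(\bar G-\epsilon_1-\epsilon_2)_+)$ with $x\le y$. Then $f(x)<g(y)$, and
$$\int_0^xf\le A_F(x)+\epsilon_1y<A_G(y)-\epsilon_2y\le\int_0^yg.$$
Applying \eqref{eq:shift} to $(f,g)=(\bar F',\bar G')$ shows that $\Delta(F,G)\le\|F-F'\|_\infty+\|G-G'\|_\infty$ for every null pair $(F',G')$.

Finally, by \eqref{eq:viol}, the choice $F'=F$ and $\bar G'=(\bar G-\Delta(F,G))_+$ is a null pair. It is obtained by moving mass at most $\Delta(F,G)$ to the origin. Since total variation dominates the uniform distance, both minima equal $\Delta(F,G)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{clock}]
If $\bar F(x_\tau)<\bar G(y_\tau)$, then by right-continuity $(x_\tau,y)$ is a violation of $(\bar F,\bar G)$ for $y$ slightly above $y_\tau$. This contradicts $\Ht$.

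For the second claim, the substitutions $s=A_G(y)$ and $s=A_F(x)$ give
\begin{equation}\label{eq:integrate}
\int_0^{y_\tau}g=\int_0^\tau\frac{g(y_s)}{\bar G(y_s)}\,ds\le\int_0^\tau\frac{f(x_s)}{\bar F(x_s)}\,ds=\int_0^{x_\tau}f .
\end{equation}
By the first claim, we also have $g(y_\tau)\le f(x_\tau)$. Suppose now that $f(x)<g(y)$. Then $\bar G(y)>0$, so $y=y_\tau$ for some $\tau<\mu_G$. Hence $f(x)<f(x_\tau)$, which forces $x>x_\tau$. By \eqref{eq:integrate}, $\int_0^xf\ge\int_0^yg$, so $(x,y)$ is not a violation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{martingale}]
Condition on the censoring times. If $X_i$ has censoring time $C_i\le\infty$, censor $E_i$ at $\Lambda_F(C_i)$, and treat the second sample in the same way. The same items are then observed to fail on the original and on the exponential scale. By our convention on ties, the numbers at risk at the failures agree as well.

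On the exponential scale, failures occur with intensity equal to the number at risk. For the first sample, let
$$L_s=e^{-ks}\prod(1+k/R_i),$$
with the product over the failures in $[0,s]$. While $R\ge1$ items are at risk, the relative drift of $L$ is $-k+R\cdot k/R=0$. Afterwards it is $-k$. Since $L$ is bounded, it is a supermartingale.

For the second sample, denote the numbers at risk by $R_j'$. Let $\zeta$ be the $k$-th largest of the possibly censored exponential times. This is a stopping time, and at least $k$ items are at risk on $[0,\zeta]$. The same calculation shows that
$$L'_t=e^{k(t\wedge\zeta)}\prod(1-k/R'_j),$$
with the product over the failures in $[0,t\wedge\zeta]$, is a non-negative martingale. If $\bar G^-(y)>0$, then $\Lambda_G(y)\le\zeta$. Therefore
$$L_{\Lambda_F(x)}=\big(\bar F(x)/\bar F^+(x)\big)^k,\qquad L'_{\Lambda_G(y)}\ge\big(\bar G^-(y)/\bar G(y)\big)^k .$$

The processes $L$ and $L'$ are independent and start at $1$. The time changes $\Lambda_F(x_\tau)$ and $\Lambda_G(y_\tau)$ are deterministic, finite, nondecreasing and right-continuous. Hence $M_\tau=L_{\Lambda_F(x_\tau)}L'_{\Lambda_G(y_\tau)}$ is a non-negative right-continuous supermartingale in the product filtration, with $\E M_0\le1$. If \eqref{eq:good} fails, then $M_\tau\ge1/\alpha$ for some $\tau$. By Ville's maximal inequality, this has probability at most $\alpha$.

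For dependent samples, the same event forces $\sup L\ge\alpha^{-1/2}$ or $\sup L'\ge\alpha^{-1/2}$. Its probability is then at most $2\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume $\Ht$. Along the path \eqref{eq:clock}, write $u=\bar F(x_\tau)$, $v=\bar G(y_\tau)$, $\hat u=\bar F_n(x_\tau)$ and $\hat v=\bar G_m(y_\tau)$, so that $u\ge v$. Lemma~\ref{clock} with $f=\bar F_n$ and $g=(\bar G_m-\epsilon)_+$, together with \eqref{eq:viol}, gives
\begin{equation}\label{eq:key}
\hD\le\sup_{\tau<\mu_G}\left(\hat v-\frac vu\,\hat u\right)_+ .
\end{equation}

\textit{Upper bound in part 1.} Take $\gamma\in(0,1)$ so small that $\alpha=\alpha_{n,k}(1+\gamma)^k<1$, and work on the event \eqref{eq:good}. Fix $\tau$, and let $a=n\hat u$, $b=n\hat v$ and $\rho=u/v\ge1$. We claim that $b-a/\rho\le k-\gamma$. This is clear if $b\le k-1$. If $b\ge k$, then \eqref{eq:binom} gives
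\begin{equation}\label{eq:ratio}
\left(\frac{\bar F^+(x_\tau)}{\bar G^-(y_\tau)}\right)^k=\alpha_{n,k}\prod_{j=1}^k\frac{a+j}{b-k+j}.
\end{equation}
By \eqref{eq:good}, the product over $j$ exceeds $((1+\gamma)\rho)^k>1$. Hence $a>b-k$, and the factor with $j=1$ is the largest. Therefore $a+1>(1+\gamma)\rho\,(b-k+1)$, and
$$a/\rho>(1+\gamma)(b-k+1)-1\ge b-k+\gamma .$$
This proves the claim. By \eqref{eq:key}, $\hD<k/n$ on the event \eqref{eq:good}. Thus $P(\hD\ge k/n)\le\alpha_{n,k}(1+\gamma)^k$, and we let $\gamma\to0$.

\textit{Upper bound in part 2.} Let $\alpha=e^{-2\lambda^2}$ and $k=k_\alpha=\lceil2\lambda\sqrt N\rceil$. Let $U_n$ and $U'_m$ be the left-continuous empirical CDFs of the uniform variables $e^{-E_i}$ and $e^{-E_j'}$. Then $\hat u=U_n(u)$ and $\hat v=U'_m(v)$.

Fix $\gamma\in(0,1)$. The quantities $k/n$, $k/m$, $\|U_n-\mathrm{id}\|_\infty$ and $\|U'_m-\mathrm{id}\|_\infty$ are all $O_p(N^{-1/2})$. Expanding the logarithms in \eqref{eq:binom}, we obtain, uniformly over $\gamma\le v\le u\le1$,
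\begin{align}
\log\frac{\alpha^{1/k}\bar G^-(y_\tau)}v-\log\frac{\bar F^+(x_\tau)}u
&=\frac{\hat v}v-\frac{\hat u}u-\frac k{2n}\Big(\frac1u-1\Big)-\frac k{2m}\Big(\frac1v-1\Big)-\frac{\lambda}{\sqrt N}+O_p(N^{-1})\nonumber\\
&\ge\frac1v\left(\hat v-\frac vu\,\hat u-\frac\lambda{\sqrt N}\right)+O_p(N^{-1}).\label{eq:expand}
\end{align}
The last step uses $k/(2n)+k/(2m)=\lambda/\sqrt N+O(N^{-1})$, and it is an equality when $u=v$. The remainders are bounded in terms of the uniform samples alone, so the bounds do not depend on $(F,G)$.

On the event \eqref{eq:good}, the left-hand side is negative. Hence the terms of \eqref{eq:key} with $v\ge\gamma$ are at most $\lambda/\sqrt N+O_p(N^{-1})$. For $v<\gamma$, we distinguish $u\le\sqrt\gamma$ from $u>\sqrt\gamma$ and obtain
$$\hat v-\frac vu\hat u=(\hat v-v)+\frac vu(u-\hat u)\le\sup_{[0,\gamma]}|U'_m-\mathrm{id}|+\sup_{[0,\sqrt\gamma]}|U_n-\mathrm{id}|+\sqrt\gamma\,\|U_n-\mathrm{id}\|_\infty .$$
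By Donsker's theorem, the probability that this bound exceeds $\lambda/\sqrt N$ vanishes as $N\to\infty$ and then $\gamma\to0$. Thus
$$\limsup_{N\to\infty}\ \sup_{\Ht}P(\sqrt N\hD>\lambda')\le e^{-2\lambda^2}\qquad\text{whenever }0<\lambda<\lambda',$$
and we let $\lambda\uparrow\lambda'$.

\textit{Lower bounds.} Let $X_i=E_i^{1/\theta}$ and $Y_j=(E'_j)^{1/\theta}$, so that $F=G$ is Weibull with shape $\theta$. Fix the exponential samples and a point $z\ge0$. Choose $z'>z$ so that $(z,z']$ contains no $E_i$ or $E_j'$, and put
\begin{equation}\label{eq:weibull}
x=z^{1/\theta},\qquad y=(z')^{1/\theta}.
\end{equation}
The functions $\bar F_n$, $\bar G_m$, $\bar F^+$ and $\bar G^-$ are constant on $[x,y]$, with values that do not depend on $\theta$. Moreover, $x/y\to0$ as $\theta\to0$, and
$$\frac{A_{G_m}(y)-A_{F_n}(x)}y\ge\bar G_m(y)-\frac xy\ge F_n(x)-G_m(y)-\frac xy .$$
Taking $z$ where Smirnov's statistic is attained, we get $\liminf_{\theta\to0}\hD\ge D^+$. By Fatou's lemma, $\sup_{\Ht}P(\hD>t)\ge P(D^+>t)$ for all $n$, $m$ and $t$. Both lower bounds follow.
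\end{proof}

\begin{proof}[Proof of Theorem~\ref{pvalue}]
If $p_k<\alpha$, then $(\bar F^+,\alpha^{1/k}\bar G^-)$ has a violation. Almost surely, $\bar G^-$ vanishes wherever $\bar G$ does. So Lemmas~\ref{clock} and~\ref{martingale} give $P(p_k<\alpha)\le\alpha$ for every $\alpha\in(0,1)$. Part 1 follows by taking limits from the right in $\alpha$.

For the lower bounds, use the Weibull samples and the points \eqref{eq:weibull}. If $\bar G^-(y)>0$, the ratio of integrals in the definition of $p_k$ is at most $x/(y\,\bar G^-(y))$, which tends to $0$. Since $\bar F^+>0$, we get $p_k\le(\bar F^+(x)/\bar G^-(x))^k$ for all small $\theta$.

If $n=m$ and $D^+\ge k/n$, we can choose $z$ so that $a+k\le b$. The identity \eqref{eq:ratio} then gives $p_k\le\alpha_{n,k}$ for small $\theta$. Fatou's lemma proves part 2.

For part 3, let $\alpha=e^{-2\lambda^2}$ and $k=k_\alpha$. Since $F=G$, the path \eqref{eq:clock} has $x_\tau=y_\tau$ and $u=v$, so \eqref{eq:expand} is an equality. Hence the probability that $\bar F^+(x)<\alpha^{1/k}\bar G^-(x)$ for some $x$ has lower limit at least $P(\sup_{[\gamma,1]}\mathcal B>\lambda)$, where $\mathcal B$ is a Brownian bridge. This tends to $\alpha$ as $\gamma\to0$.
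\end{proof}

\begin{proof}[Proof of Corollary~\ref{ssd}]
If $A_F\ge A_G$, then the path \eqref{eq:clock} is still well defined, and $x_\tau\le y_\tau$. On the event \eqref{eq:good}, the calculation \eqref{eq:integrate} gives $\alpha^{1/k}\int_0^y\bar G^-\le\int_0^y\bar F^+$ whenever $\bar G(y)>0$. The inequality extends to all $y$, because $\bar G^-$ vanishes wherever $\bar G$ does. Validity follows as before.

For the Weibull samples, with $y$ as in \eqref{eq:weibull} and $\bar G^-(y)>0$, the ratio $\int_0^y\bar F^+/\int_0^y\bar G^-$ tends to the constant $\bar F^+(x)/\bar G^-(x)$. So the proof of part 3 applies without change.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bootstrap}]
Fix $\gamma\in(0,1/2)$, and let
$$F(x)=1-e^{-x^\theta},\qquad G(x)=2\gamma F(2x)+(1-2\gamma)F\big(x/(1+\gamma)\big).$$
We first check that $\Ht$ holds for large $\theta$. Suppose that $(1-\gamma)^{2^\theta}\le1/2$. If $u=F(x)\le\gamma$, then concavity in $u$ gives $G(x)\ge2\gamma(1-(1-u)^{2^\theta})\ge u$. Hence $G^{-1}\le F^{-1}$ on $(0,\gamma]$. Since $T_H(p)=\int_0^1H^{-1}(u\wedge p)\,du$, we get $T_G\le T_F$ on that interval. For $p>\gamma$ and large $\theta$,
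$$T_G(p)\le\mu_G=(1-2\gamma^2)\mu_F\le T_F(\gamma)\le T_F(p),$$
because both $\mu_F$ and $T_F(\gamma)$ tend to $1$.

With probability $(1-2\gamma)^m$, every $Y_j$ comes from the second component of $G$. On this event, as $\theta\to\infty$, all the $X_i$ tend to $1$ and all the $Y_j$ tend to $1+\gamma$. Then $\widehat\delta$ converges uniformly to a continuous function with value $\gamma$ at $p=1$, so $\Psi_r(\widehat\delta)$ has a positive limit. At the same time, $\widehat\delta^*-\widehat\delta\to0$ uniformly over all resamples. The test therefore rejects for large $\theta$. Its size is thus at least $(1-2\gamma)^m$, and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{power}]
By Proposition~\ref{distance}, $|\hD-\Delta(F,G)|\le\|F_n-F\|_\infty+\|G_m-G\|_\infty$. The first claim follows from $n^{-1/2}+m^{-1/2}\le\sqrt{2/N}$ and the inequality $P(\sqrt n\|F_n-F\|_\infty>t)\le2e^{-2t^2}$ of \cite{massart}.

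By \eqref{eq:close}, $\alpha^{1/k}\bar G^-\ge\bar G_m-k/m-\log(1/\alpha)/k$. So \eqref{eq:shift} gives $p_k<\alpha$ whenever $\hD>k/N+\log(1/\alpha)/k$. For $k=k_\alpha$, this threshold is at most $3\sqrt{\log(1/\alpha)/(2N)}+1/N$. This proves part 1.

For part 2, take laws on $\{0,1\}$ with $F(0)=1/2+dm/(n+m)$ and $G(0)=1/2-dn/(n+m)$. Then $\Delta(F,G)=d$. Compare this pair with the null pair in which both laws are uniform on $\{0,1\}$. For each observation, bound the Kullback--Leibler divergence by the $\chi^2$ divergence. The total is at most $4Nd^2$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmnbue}]
By scale invariance, assume that $\mu_F=1$. For $s>0$, let
$$q(s)=F^{-1}(1-e^{-s}),\qquad\sigma(s)=\E q(s+E)-q(s)=e^sW_F(1-e^{-s}).$$
The NBUE property gives $W_F(p)\le\bar F(F^{-1}(p))\le1-p$, so $0\le\sigma\le1$. The function $s\mapsto\E q(s+E)$ is locally absolutely continuous, equals $1$ at $0$, and has derivative $\sigma$ almost everywhere. Hence $q(s)=1-\sigma(s)+\int_0^s\sigma$.

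The normalised spacings $\xi_i=(n-i+1)(E_{(i)}-E_{(i-1)})$, with $E_{(0)}=0$, are independent unit exponential variables. Define
$$\sigma_i(t)=\sigma\Big(E_{(i-1)}+\frac t{n-i+1}\Big),\qquad\eta_i=1-\sigma_i(\xi_i)+\int_0^{\xi_i}\sigma_i .$$
The function $\sigma_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. Substituting $X_{(i)}=q(E_{(i)})$ and summing, we find
$$nT_{F_n}(j/n)=\sum_{i\le j}\eta_i+(n-j)\big(1-\sigma(E_{(j)})\big).$$
For $z\in\R^n$ with mean $\bar z$, let $\pi_z$ be the polygonal function with $\pi_z(j/n)=n^{-1}\sum_{i\le j}(\bar z-z_i)$. The last display gives
\begin{equation}\label{eq:eta}
\overline X_n=\bar\eta,\qquad\overline X_nV_n\le\Psi_r(\pi_\eta).
\end{equation}
For the exponential distribution, $\sigma=1$, $\eta=\xi$, and equality holds.

\textit{Part 1.} Let $\phi$ be convex and Lipschitz, and let $J(x)=\E\phi(x+E)$, so that $J'=J-\phi$. Condition on $\xi_1,\dots,\xi_{i-1}$, and write $\ell(t)=\int_0^t\sigma_i$. By convexity and Jensen's inequality,
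$$\phi(\ell+1-\sigma_i)\le\sigma_i\phi(\ell)+(1-\sigma_i)\phi(\ell+1)\le\sigma_i\phi(\ell)+(1-\sigma_i)J(\ell)=J\circ\ell-(J\circ\ell)'$$
almost everywhere. Integrating against $e^{-t}dt$ gives
$$\E(\phi(\eta_i)\mid\xi_1,\dots,\xi_{i-1})\le J(0)=\E\phi(E).$$
We now replace $\eta_n,\eta_{n-1},\dots,\eta_1$ in turn by independent exponential variables. This yields $\E h(\eta)\le\E h(\xi)$ for every convex Lipschitz function $h$ on $\R^n$. Take $h(z)=(1+t(\Psi_r(\pi_z)-c\bar z))_+$. By \eqref{eq:eta}, $h(\eta)\ge1$ when $V_n\ge c$, and part 1 follows.

\textit{Part 2.} We use the inequality of \cite{ehrhard}, in the following form \citep[Section~4.2]{bogachev}. If $Z$ is a centred Gaussian element of $C[0,1]$, $K$ is closed and convex, and $h(z)=P(Z+z\in K)$, then $\Phi^{-1}\circ h$ is concave on $\{h>0\}$, where $\Phi$ is the standard normal CDF.

Note that $\Phi(a)+\Phi(b)\le2\Phi((a+b)/2)$ when $a+b>0$. Therefore $h(z)+h(-z)>1$ implies $h(z)+h(-z)\le2h(0)$. For any symmetric $Z'$ independent of $Z$, it follows that
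\begin{equation}\label{eq:anderson}
P(Z+Z'\in K)\le\max\{1/2,\,P(Z\in K)\}.
\end{equation}
A finite-dimensional form of this observation appears in \cite{dadush}.

Now let $F$, and hence $\sigma$, depend on $n$ in an arbitrary way. The functions $w_n(p)=\int_0^p\sigma^2(-\log(1-u))\,du$ are nondecreasing and $1$-Lipschitz. Every subsequence thus has a further subsequence along which $w_n\to w$ uniformly. Both $w$ and $\mathrm{id}-w$ are nondecreasing.

Conditionally on the past, Fubini's theorem gives $\E\ell(\xi_i)=\E\sigma_i(\xi_i)$ and $\E\ell(\xi_i)^2=2\E\,\sigma_i(\xi_i)\ell(\xi_i)$. So the $1-\eta_i$ are martingale differences, with conditional variances $\E(\sigma^2(E_{(i)})\mid\xi_1,\dots,\xi_{i-1})$. Since $\sigma\le1$, for $p<1$ each of the quantities
$$\frac1n\sum_{i\le np}\E\big(\sigma^2(E_{(i)})\mid\xi_1,\dots,\xi_{i-1}\big),\qquad\frac1n\sum_{i\le np}\sigma^2(E_{(i)}),\qquad\frac1n\sum_{i\le n}\sigma^2(E_i)\1(1-e^{-E_i}\le p),\qquad w_n(p)$$
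differs from the next by $O_p(n^{-1/2})$, and the same holds at $p=1$. The Lindeberg condition holds because $|1-\eta_i|\le1+\xi_i$. By the martingale functional central limit theorem \citep[Theorem~VIII.3.33]{js}, $\sqrt n\,\pi_\eta$ converges weakly to
$$Z(p)=\mathcal W(w(p))-p\,\mathcal W(w(1)),$$
where $\mathcal W$ is a Brownian motion. Moreover, $\overline X_n\to1$ in probability.

Define $Z'$ in the same way from $\mathrm{id}-w$ and an independent Brownian motion. Then $\mathcal B=Z+Z'$ is a Brownian bridge. The variable $\Psi_r(\mathcal B)$ is positive almost surely, and its CDF is continuous and strictly increasing on $(0,\infty)$. Let $c_\alpha$ be its $(1-\alpha)$ quantile. The exponential case, in which $w=\mathrm{id}$, shows that $\sqrt n\,c_{n,\alpha}\to c_\alpha$ and gives the lower bound in part 2.

For the upper bound, take $c<c_\alpha$ with $P(\Psi_r(\mathcal B)\le c)>1/2$, and apply \eqref{eq:anderson} to $K=\{\Psi_r\le c\}$. By \eqref{eq:eta}, along the subsequence,
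$$\limsup P(V_n>c_{n,\alpha})\le P(\Psi_r(Z)>c)\le P(\Psi_r(\mathcal B)>c).$$
Letting $c\uparrow c_\alpha$ proves part 2, since the sequence of distributions was arbitrary.

\textit{Part 3.} The variable $V_n^0$ is a convex function of $n-1$ uniform order statistics, so its only possible atom is at $0$. By the reflection symmetry of the order statistics, this atom has mass at most $1/2$. Hence $P(V_n^0>c_{n,\alpha})=\alpha$.

Let $\psi(x)$ be the rejection probability for the sample $(x,E_2,\dots,E_n)$, and let $Q(s)=\E\psi(s+E)$. Then $Q(0)=\alpha$, and $Q$ is Lipschitz with $Q'=Q-\psi$ almost everywhere. As $x\to\infty$, we have $T_{F_n}(j/n)/\overline X_n\to0$ for every $j<n$. So $V_n$ tends to its largest possible value, which exceeds $c_{n,\alpha}$. Thus $\psi(x)\to1$, and $Q(s)\to1$ as $s\to\infty$.

Suppose that the rejection probability is at most $\alpha$ throughout $\Hn$. If $H$ is NBUE with unit mean, so is every mixture of $H$ with the unit exponential distribution. Differentiating the rejection probability in the mixing weight at $0$ gives $\int\psi\,dH\le\alpha$. For $s\ge0$, $0<d<1$ and $t=s+d$, take
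$$\bar H(x)=\begin{cases}e^{-x},&x<s,\\ e^{-s},&s\le x<t,\\ (1-d)\,e^{-s}e^{-(x-t)},&x\ge t.\end{cases}$$
This distribution has unit mean and satisfies $\int_x^\infty\bar H\le\bar H(x)$, so it is NBUE. The inequality $\int\psi\,dH\le\alpha$ becomes $d\,\psi(t)+(1-d)Q(t)\le Q(s)$. That is,
$$Q(t)-(t-s)Q'(t)\le Q(s)\qquad\text{for almost every }t\in(s,s+1).$$
Hence $(Q(t)-Q(s))/(t-s)$ is nondecreasing in $t\in(s,s+1)$ for every $s$, and $Q$ is convex. A bounded convex function on $[0,\infty)$ is nonincreasing. This contradicts $Q(0)=\alpha<1=\lim_{s\to\infty}Q(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propew}]
Given $(F,G)$ and $\gamma\in(0,1)$, let $F'$ have quantile function
$$F^{-1}(u)+\1(u>1-\gamma)\big(\mu_G/\gamma+G^{-1}(u)\big).$$
Recall that $W_H(p)=\int_p^1(H^{-1}(u)-H^{-1}(p))\,du$. For $p\le1-\gamma$, we get $W_{F'}(p)\ge\mu_G\ge W_G(p)$. For $p>1-\gamma$, we get $W_{F'}(p)=W_F(p)+W_G(p)$. So $(F',G)$ satisfies $\He$. The total variation distance between $F$ and $F'$ is at most $\gamma$, so the power at $(F,G)$ is at most $\alpha+n\gamma$. Letting $\gamma\to0$ proves part 1.

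For part 2, assume $\He$. For $w>0$, define real numbers $x_w$ and $y_w$ by $\int_{x_w}^\omega\bar F=\int_{y_w}^\omega\bar G=w$. Then $\bar F(x_w)\le\bar G(y_w)$, since otherwise any $p\in(F(x_w),G(y_w))$ would give $W_F(p)<w\le W_G(p)$.

As $w$ decreases, $(x_w,y_w)$ follows a nondecreasing path, and both coordinates are negative for large $w$. Apply Lemma~\ref{martingale} twice, at level $\alpha/2$, exchanging the samples the second time. With probability at least $1-\alpha$, for all $w>0$,
$$\kappa\frac{\bar G^-(y_w)}{\bar G(y_w)}\le\frac{\bar F^+(x_w)}{\bar F(x_w)},\qquad\kappa\frac{\bar F^-(x_w)}{\bar F(x_w)}\le\frac{\bar G^+(y_w)}{\bar G(y_w)} .$$
Integrating the first inequality as in \eqref{eq:integrate} gives $\kappa\int_{y_w}^\omega\bar G^-\le\int_{x_w}^\omega\bar F^+$. The second gives $\kappa\bar F^-(x_w)\le\bar G^+(y_w)$.

Suppose that $\int_x^\omega\bar F^+<\kappa\int_y^\omega\bar G^-$. Then $y=y_w$ for some $w>0$, and $x>x_w$. Hence $\kappa\bar F^-(x)\le\bar G^+(y)$, and the test does not reject.

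Finally, suppose that $W_F(p)<W_G(p)$ for some $p$. Take $y=G^{-1}(p)$ and $x$ slightly below $F^{-1}(p)$. Then $\bar G(y)<\bar F(x)$ and $\int_x^\omega\bar F<\int_y^\omega\bar G$. Consistency follows from \eqref{eq:close}, the Glivenko--Cantelli theorem and $\kappa\to1$.
\end{proof}

\end{document}
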